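# Optimal Regret for Flickering Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a flickering multi-armed bandit (FMAB), the learner can change arms only along the edges of a randomly evolving graph. Chakraborty et al. (2026a) proved regret $O(n\log(nT)/\Delta_{\min}^2)$ for this model, given the smallest gap and, for edge-Markovian graphs, under density and stickiness conditions. We determine the optimal regret. On i.i.d. Erdős–Rényi graphs of any density $p$, a local index rule attains $O(\sum_a\log(nT)/\Delta(a)+\log(n)/p)$ without knowing the gaps or $p$. We prove an instance-wise lower bound matching a refined form of this guarantee, and show that the minimax regret is $\Theta(\sqrt{nT}+\log(n)/p)$ for $T\ge\max\{n,\sqrt n/p\}$. On edge-Markovian graphs with edge appearance rate $\alpha$, neither density nor stickiness is needed. There the cost of movement falls from $\tilde\Theta(1/\alpha)$ to $\tilde\Theta(1/(n\alpha))$ as the stationary mean degree crosses one.

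**Keywords:** Online Learning; Multi-Armed Bandits; Dynamic Random Graphs.

## 1. Introduction

A survey boat looks for the best place to moor a sensor in a river delta. Sandbars shift, so only a few channels out of its present anchorage are passable on a given day. Trying a new anchorage carries two risks: the site may be poor, and the boat may be stranded there until a channel to a better site opens. The second risk is small at the start, when nearly every destination is worth a visit. It grows as the list of candidates shrinks.

The first risk is the subject of the classical multi-armed bandit problem (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020). The FMAB model of Chakraborty et al. (2026a) adds the second. Their algorithm explores with a lazy random walk and then commits to one arm. The walk keeps sampling every arm until the two best are separated, so the regret scales as $n/\Delta_{\min}^2$, and on sparse graphs the slowness of the walk multiplies this term. Their lower bound concerns the time needed to identify the best arm, which leaves the optimal regret open.

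We show that the costs of learning and of movement add, and we compute both. If confidence indices never increase, the set of arms whose index exceeds a given level can only shrink. When it has $k$ members, the learner needs about $1/(kp)$ rounds to re-enter it, and this happens at most once for each $k$. The resulting harmonic sum is also unavoidable.

**Contributions.** For Erdős–Rényi (ER) graphs we replace $n/\Delta_{\min}^2$ by $\sum_a1/\Delta(a)$, with the Lai–Robbins constant, plus a navigation cost independent of the horizon (Theorem 1). This cost is optimal up to absolute constants, both instance by instance and in the minimax sense (Theorem 4). We extend the gap-dependent rate to every connected heterogeneous ER model (Theorem 2). For edge-Markovian graphs, Theorem 1 applies to all transition rates and all initial graphs. A depth-first navigation rule does better whenever the mean degree exceeds $1+\varepsilon$ (Theorem 3), and we prove that mean degree one is the true threshold (Theorem 5).

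**Related work.** Chakraborty et al. (2026b) extend explore-then-commit to graph sequences whose walks share a stationary law, again with inverse-square dependence on the gaps. The strongest earlier bounds that we know to apply to homogeneous ER graphs come from bandits with action erasures, where a requested switch succeeds with probability $p$. An FMAB learner can simulate that model and obtain $O(\sum_a\log T/\Delta(a)+n\log T/p)$ and $\tilde O(\sqrt{nT}+n/p)$ (Hanna et al., 2024; Karakas et al., 2025). The term $n/p$ is necessary under erasures. We reduce it to $\log(n)/p$ by using the whole neighborhood. For a known static graph of diameter $D$, Zhang et al. (2023) obtain $O(\sqrt{nT\log T}+Dn\log T)$. Agrawal et al. (1988) showed that switching costs do not change the Lai–Robbins constant.

Several of our ingredients are borrowed. Playing the available arm of highest index is the sleeping-bandit rule of Kleinberg et al. (2010). Zhang et al. (2023) use it as an experimental baseline, and they also split regret into optimism and index shortfall. Our indices are running minima, in the spirit of Weber (1992), of KL-UCB (Garivier and Cappé, 2011) and MOSS (Audibert and Bubeck, 2009). Phased elimination follows Auer and Ortner (2010). Our navigation rule adapts the depth-first exposure of a static random graph by Krivelevich and Sudakov (2013) to a walker whose return path can vanish. Olesker-Taylor and Sousi (2018) study the uncontrolled walk on supercritical dynamic ER graphs.

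## 2. Models and Problem Formulation

There are $n\ge2$ arms, $A=\{1,\dots,n\}$. Arm $a$ yields i.i.d. rewards in $[0,1]$ with mean $\mu(a)$. The best arm $a^*$ is unique and has mean $\mu^*$. The gaps $\Delta(a)=\mu^*-\mu(a)$, in increasing order, are $0=\Delta_{(1)}<\Delta_{(2)}\le\dots\le\Delta_{(n)}$, and $\Delta_{\min}=\Delta_{(2)}$.

Undirected graphs $G_t$ on $A$ evolve independently of the rewards and of the learner, who starts at an arbitrary arm $a_0$. In round $t$ the learner sees the set $L_t(a_{t-1})$ consisting of $a_{t-1}$ and its neighbors in $G_t$, and pulls some $a_t\in L_t(a_{t-1})$. We study
$$R(T)=\sum_{t=1}^T\Delta(a_t),$$
which has the same expectation as the regret in realized rewards. The letters $c,C$ denote positive absolute constants, $C_\varepsilon$ depends only on $\varepsilon$, and $\mathrm{kl}$ is the Bernoulli relative entropy.

**Erdős–Rényi Graph Process.** Each pair $\{i,j\}$ is present with probability $p_{ij}$, independently across pairs and rounds. The process is homogeneous if $p_{ij}\equiv p$.

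**Edge-Markovian Graph Process.** The graph $G_0$ is arbitrary. In each round, independently across pairs, an absent edge appears with probability $\alpha\in(0,1)$ and a present edge disappears with probability $\beta\in(0,1)$. We write $p_\infty=\alpha/(\alpha+\beta)$ and call $d=np_\infty$ the mean degree.

**Edge Floor and Navigation Cost.** A process has *edge floor* $p>0$ if, given the earlier graphs, the edges of $G_t$ are independent and each is present with probability at least $p$. For ER graphs one can take $p=\min p_{ij}$. For edge-Markovian graphs one can take $p=\min\{\alpha,1-\beta\}$. Define
$$w_k=\sum_{j\ge1}(1-p)^{kj}=\frac{(1-p)^k}{1-(1-p)^k},\qquad \mathrm{Nav}_p=\sum_{k=1}^{n-1}w_k\,\Delta_{(k+1)}.$$
Since $1-kp\le(1-p)^k\le1/(1+kp)$,
$$\frac{(1-p)^k}{kp}\le w_k\le\frac1{kp},\qquad \mathrm{Nav}_p\le\sum_{k=1}^{n-1}w_k\le\frac{1+\log n}{p}.\tag{1}$$

## 3. Two Local Learning Algorithms

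**Algorithm I (Local Index Rule).** Let $\phi_t(a)$ count the pulls of $a$ up to round $t$, and let $\hat\mu_{a,r}$ be the average of its first $r$ rewards. We use one of two upper confidence bounds.

- **KL:** $u_a(r)=\max\{x\in[0,1]:r\,\mathrm{kl}(\hat\mu_{a,r},x)\le f(r)\}$, where $f(r)=\log(4nr^2/\delta)$ and $\delta\in(0,1]$.
- **MOSS:** $u_a(r)=\hat\mu_{a,r}+\sqrt{\log_+(T/(nr))/r}$, where $\log_+=\max\{0,\log\}$.

The index after $s\ge0$ pulls is $U_a(s)=\min\{1,u_a(1),\dots,u_a(s)\}$. In every round the learner plays
$$a_t\in\arg\max_{a\in L_t(a_{t-1})}U_a(\phi_{t-1}(a)).$$

**Algorithm II (Elimination by Sweeps).** When direct edges are rare, it pays to travel through arms known to be bad. An *$(S,m)$-sweep* is a local movement rule that ignores rewards, visits every arm of $S$, pauses once at each for $m$ further rounds, and ends with the last pause. Start with $S_1=A$.

- **Elimination.** In phase $\ell=1,2,\dots$, as long as $|S_\ell|\ge2$, run an $(S_\ell,m_\ell)$-sweep with $m_\ell=\lceil2\cdot4^\ell\log(2nT^2)\rceil$. Average the rewards of each pause. Form $S_{\ell+1}$ by deleting the arms whose average is more than $2^{-\ell}$ below the largest.
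- **Commitment.** When $|S_\ell|=1$, run an $(S_\ell,0)$-sweep and stay.

The sweep is a random walk for heterogeneous ER graphs (Appendix B) and a depth-first search for edge-Markovian graphs (Appendix C). Neither algorithm uses the gaps.

## 4. Performance Guarantees

Each theorem is followed by a sketch, and the complete proofs are in the appendices. Throughout, $\Lambda=\log(2\min\{T,1/\Delta_{\min}\})$.

### 4.1 Regret with i.i.d. Erdős–Rényi Graphs

**Theorem 1 (Regret under an Edge Floor).** *On any graph process with edge floor $p$, Algorithm I satisfies the following.*

*(i) With the KL index, with probability at least $1-2\delta$, for all $T$ simultaneously,*
$$R(T)\le\underbrace{C\sum_{a\ne a^*}\frac{1}{\Delta(a)}\log\frac{n}{\delta\Delta(a)}}_{\text{Learning Cost}}+\underbrace{5\,\mathrm{Nav}_p+\frac{5\log(1/\delta)}p}_{\text{Navigation Cost}}.$$

*(ii) With the KL index and $\delta=1/T$,*
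$$\mathbb E R(T)\le\sum_{a\ne a^*}\frac{9\log(4nT^3)}{\Delta(a)}+2\,\mathrm{Nav}_p+1,\qquad\limsup_{T\to\infty}\frac{\mathbb ER(T)}{\log T}\le\sum_{a\ne a^*}\frac{\Delta(a)}{\mathrm{kl}(\mu(a),\mu^*)}.$$

*(iii) With the MOSS index, $\mathbb ER(T)\le10\sqrt{nT}+(1+\log n)/p$.*

*Proof (Sketch).* Pulls at an index close to $\mu^*$ or above are counted as in an ordinary bandit. For any other pull, the gap is at most a multiple of the amount by which the index falls short of $\mu^*$. We bound the time spent below each level by a sum of geometric waits and integrate over levels (Appendix A). ∎

**Remark (Comparison).** With its spectral-gap factor made explicit, the homogeneous bound of Chakraborty et al. (2026a, Appendix A) is of order at least $(n+1/p)\log(n/\delta)/\Delta_{\min}^2$. In Theorem 1, no inverse gap multiplies $1/p$, and in expectation no function of $T$ does either.

Heterogeneous models may have no useful floor. Let $\sigma_i=\sum_{j\ne i}p_{ij}$ and $\sigma_{\min}=\min_i\sigma_i$. As in Chakraborty et al. (2026a), let $n_{\rm eff}=(n+\sum_i\sigma_i)/\sigma_{\min}$, and let $\varphi$ be the conductance of the graph with weights $p_{ij}$.

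**Theorem 2 (Heterogeneous ER Graphs).** *Suppose the pairs with $p_{ij}>0$ form a connected graph. Algorithm II with a random-walk sweep satisfies*
$$\mathbb ER(T)\le C\sum_{a\ne a^*}\frac{\log(nT)}{\Delta(a)}+C\,t_{\rm cov}\,\Lambda,$$
*where $t_{\rm cov}<\infty$ is the expected cover time of the walk from the worst start. The uniform lazy walk needs no knowledge of the $p_{ij}$. If they are known, a walk can be chosen with $t_{\rm cov}\le8(1+\log n)\,n_{\rm eff}/\varphi^2$.*

*Proof (Sketch).* There are $O(\Lambda)$ sweeps, and each travels for at most one cover time (Appendix B). ∎

### 4.2 Regret with Edge-Markovian Graphs

Theorem 1 already covers every $\alpha$, $\beta$ and $G_0$. From now on we assume $\alpha+\beta\le1$, which means that successive states of an edge are nonnegatively correlated. The floor is then $\alpha$, and the navigation cost of Algorithm I is $O(\log(n)/\alpha)$. Above mean degree one, long paths offer a much faster route.

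**Theorem 3 (Supercritical Edge-Markovian Graphs).** *Let $\varepsilon\in(0,1)$, $\alpha+\beta\le1$ and $d\ge1+\varepsilon$. For every $G_0$, Algorithm II with the depth-first sweep, which uses $\alpha$ and $\varepsilon$, satisfies*
$$\mathbb ER(T)\le\underbrace{C_\varepsilon\min\Big\{\Big(1+\frac{\log n}d\Big)\sum_{a\ne a^*}\frac{\log(nT)}{\Delta(a)},\ \sqrt{nT\log(nT)}\Big\}}_{\text{Learning Cost}}+\underbrace{C_\varepsilon\Big(n+\frac1{n\alpha}\Big)\Lambda\log n}_{\text{Navigation Cost}}.$$

*Proof (Sketch).* The sizes of dead ends in a supercritical depth-first search have exponential tails. A return path therefore vanishes with probability $O(\beta)$ per step. Recovery takes $O(1/(n\alpha))$ rounds, and $\beta/(n\alpha)\le1/d$, so failures cost $O(1)$ per step however fast the graph changes. After a failure caused by a long pause, the learner goes back and waits at the arm it was sampling, where waiting is cheap (Appendix C). ∎

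**Remark (Comparison).** Chakraborty et al. (2026a) assume $d\ge C\log(nT)$ and $\beta=O(1/n)$. At $\delta=1/T$ their bound has order $n\log(nT)/\Delta_{\min}^2+\log(nT)/(\alpha+\beta)$. Under their first assumption alone, Theorem 3 gives at most $C\big(n\log(nT)/\Delta_{\min}+\log(n)/(\alpha+\beta)\big)$, because $n\alpha=d(\alpha+\beta)$.

### 4.3 Optimality

Let $\mathfrak R(T)$ be the minimax expected regret. The policy may know $T$ and the graph parameters. The worst case is over the rewards, $a_0$ and, where relevant, $G_0$.

**Theorem 4 (Matching Lower Bounds).** *Consider the homogeneous ER process with density $p$.*

*(i) Suppose a policy has $\mathbb ER(T)\le T^{3/4}$ on every Bernoulli instance. On each Bernoulli instance with means in $[1/4,3/4]$ and $T\ge\max\{3/p,(20n/\Delta_{\min})^8\}$,*
$$\mathbb ER(T)\ge\frac1{240}\sum_{a\ne a^*}\frac{\log T}{\Delta(a)}+\frac18\,\mathrm{Nav}_p.$$

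*(ii) If $T\ge\max\{n,\sqrt n/p\}$, then $\mathfrak R(T)=\Theta\big(\sqrt{nT}+\log(n)/p\big)$, with absolute constants.*

*Proof (Sketch).* A policy with small worst-case regret must try almost every arm. After trying its $j$-th bad arm, it is confined to these $j$ arms until one of the other $n-j$ becomes available (Appendix D.1). ∎

Part (i) matches both terms of Theorem 1(ii) up to absolute constants. The KL rule meets the hypothesis of part (i) once $T$ exceeds a fixed polynomial in $n$ and $1/p$ (Appendix A.2).

**Theorem 5 (Threshold at Mean Degree One).** *Consider the edge-Markovian process with $\alpha+\beta\le1$, and let $\varepsilon\in(0,1)$ and $T\ge n$. Up to factors depending on $\varepsilon$ and powers of $\log(nT)$,*
$$\mathfrak R(T)=\begin{cases}\tilde\Theta\big(\min\{T,\ \sqrt{nT}+1/\alpha\}\big),&d\le1-\varepsilon,\\[2pt]\tilde\Theta\big(\min\{T,\ \sqrt{nT}+1/(n\alpha)\}\big),&d\ge1+\varepsilon.\end{cases}$$

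*Proof (Sketch).* The upper bounds are Theorems 1(iii) and 3. Leaving an isolated vertex takes about $1/(n\alpha)$ rounds. Below the threshold all components are small, so the learner's component joins that of $a^*$ at rate $\tilde O(\alpha)$ (Appendix D.2). ∎

## 5. Conclusion

On homogeneous ER graphs, local movement adds the harmonic term $\mathrm{Nav}_p$ to the classical regret, and this is tight up to constants. On edge-Markovian graphs, stickiness is unnecessary, and the cost of movement changes by a factor of about $n$ at the percolation threshold. We leave open the critical window $d\approx1$, the exact logarithms in Theorem 5, the sharp ER rate for $T<\sqrt n/p$, and horizon-free versions of the bounds in expectation.

## References

- R. Agrawal, M. Hegde, D. Teneketzis (1988). Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automatic Control*.
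- J.-Y. Audibert, S. Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Computing*.
- P. Auer, R. Ortner (2010). UCB revisited. *Periodica Mathematica Hungarica*.
- S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen (2026a). Flickering multi-armed bandits. arXiv:2602.17315.
- S. Chakraborty, A. K. Rege, C. Monteleoni, L. Chen (2026b). Learning from local walks on dynamic graphs with bandit feedback. arXiv:2607.10571.
- A. Garivier, O. Cappé (2011). The KL-UCB algorithm for bounded stochastic bandits and beyond. *COLT*.
- O. Hanna, M. Karakas, L. F. Yang, C. Fragouli (2024). Learning for bandits under action erasures. arXiv:2406.18072.
- M. Karakas, O. Hanna, L. F. Yang, C. Fragouli (2025). Does feedback help in bandits with arm erasures? arXiv:2504.20894.
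- R. Kleinberg, A. Niculescu-Mizil, Y. Sharma (2010). Regret bounds for sleeping experts and bandits. *Machine Learning*.
- M. Krivelevich, B. Sudakov (2013). The phase transition in random graphs: a simple proof. *Random Structures & Algorithms*.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*.
- T. Lattimore, C. Szepesvári (2020). *Bandit Algorithms*. Cambridge University Press.
- D. Levin, Y. Peres (2017). *Markov Chains and Mixing Times*, 2nd ed. AMS.
- S. Olesker-Taylor, P. Sousi (2018). Cutoff for random walk on dynamical Erdős–Rényi graph. arXiv:1807.04719.
- R. Weber (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*.
- T. Zhang, K. Johansson, N. Li (2023). Multi-armed bandit learning on a graph. arXiv:2209.09419.

## Appendix A. Regret Analysis: Graphs with an Edge Floor

### A.1 Time Spent Below a Level

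Draw the reward sequence of every arm in advance. This *reward table* determines all the indices $U_a(s)$ and is independent of the graphs. Let $I_t=U_{a_t}(\phi_{t-1}(a_t))\in[0,1]$ be the index played in round $t$, and define
$$V_a=\inf_sU_a(s),\qquad k_0(x)=\#\{a:V_a\ge x\},\qquad\mathrm{Low}(x)=\#\{t\ge1:I_t<x\}.$$

**Lemma 6 (Level Bound).** *Condition on the reward table. If $k_0(x)\ge1$, then*
$$\mathbb E\,\mathrm{Low}(x)\le\sum_{k=k_0(x)}^{n-1}w_k,\qquad\mathbb E\,e^{0.4p\,\mathrm{Low}(x)}\le\exp\Big(p\sum_{k=k_0(x)}^{n-1}w_k\Big).$$

*Proof.* The set $S_t=\{a:U_a(\phi_{t-1}(a))\ge x\}$ is determined before round $t$, is nonincreasing in $t$, and has at least $k_0(x)$ members. Call round $t$ *low* if $I_t<x$. This happens exactly when $L_t(a_{t-1})\cap S_t=\emptyset$.

The rounds with $|S_t|=k$ form an interval, possibly empty, on which $S_t$ is a fixed set $S$. Once the learner plays an arm of $S$, that arm is available in the next round, so no later round of the interval is low. The low rounds thus form an initial segment of the interval. Call its length $D_k$, and note that $D_n=0$.

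A low round requires $k$ specified edges to be absent, which has conditional probability at most $(1-p)^k$. Given the history before the interval, $D_k$ is therefore stochastically dominated by a geometric variable $\Gamma_k$ with $\mathbb P(\Gamma_k\ge j)=(1-p)^{kj}$. We have $\mathbb E\Gamma_k=w_k$. Since $e^{0.4p}\le1+p/2$ and $pw_k\le1$,
$$\mathbb E\,e^{0.4p\Gamma_k}\le\mathbb E(1+p/2)^{\Gamma_k}=\frac1{1-pw_k/2}\le e^{pw_k}.$$
Both claims follow from $\mathrm{Low}(x)=\sum_{k=k_0(x)}^{n-1}D_k$ by successive conditioning. ∎

### A.2 Proof of Theorem 1(i) and (ii)

**Step 1. Decomposition.** For $\eta\in(0,1)$ put
$$M_a(\eta)=\#\{0\le s<T:U_a(s)\ge\mu^*-\eta\Delta(a)\},\qquad D=\sum_{t\ge1}(\mu^*-I_t)_+.$$
Each pull of $a\ne a^*$ is either counted by $M_a(\eta)$ or satisfies $\Delta(a)<(\mu^*-I_t)/\eta$. Hence
$$R(T)\le\sum_{a\ne a^*}\Delta(a)M_a(\eta)+D/\eta.\tag2$$

**Step 2. Learning cost.** Let $\mathcal E$ be the event that $r\,\mathrm{kl}(\hat\mu_{a,r},\mu(a))\le f(r)$ for all $a$ and $r$. It depends only on the table. The Chernoff–Hoeffding bound gives $\mathbb P(\mathcal E^c)\le n\sum_r2e^{-f(r)}\le\delta$. On $\mathcal E$, the definition of the index and two uses of Pinsker's inequality give
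$$\mu(a)\le U_a(s)\le\mu(a)+\sqrt{2f(s)/s}\qquad(s\ge1).$$
So every $s\ge1$ counted by $M_a(1/2)$ satisfies $s\le8f(s)/\Delta(a)^2$. We can use either $f(s)\le f(T)$ or $\log s\le s\Delta(a)^2/32+\log(32/\Delta(a)^2)$ in this inequality. On $\mathcal E$ this gives
$$M_a(1/2)\le\min\Big\{1+\frac{8f(T)}{\Delta(a)^2},\ \frac C{\Delta(a)^2}\log\frac n{\delta\Delta(a)}\Big\}.\tag3$$

**Step 3. Navigation cost.** We have $D=\int_0^1\mathrm{Low}(\mu^*-z)\,dz$. Define
$$g(z)=\sum_{k=1}^{n-1}w_k\mathbf 1\{\Delta_{(k+1)}>z\},\qquad\text{so that}\qquad\int_0^1g(z)\,dz=\mathrm{Nav}_p.\tag4$$
Fix a table in $\mathcal E$. Then $k_0(\mu^*-z)\ge\#\{a:\Delta(a)\le z\}\ge1$, so the sum in Lemma 6 at level $\mu^*-z$ is at most $g(z)$. It follows that $\mathbb ED\le\mathrm{Nav}_p$. By Jensen's inequality,
$$\mathbb E\,e^{0.4pD-p\mathrm{Nav}_p}\le\int_0^1\mathbb E\,e^{0.4p\,\mathrm{Low}(\mu^*-z)-pg(z)}\,dz\le1.$$
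Thus $D\le2.5\,\mathrm{Nav}_p+2.5\log(1/\delta)/p$ with conditional probability at least $1-\delta$.

Combining these bounds with (2) and (3) at $\eta=1/2$ proves (i). It also proves the first bound in (ii), since $\mathcal E^c$ contributes at most $T\delta=1$. If instead we charge at most $zT$ in total to the arms with gap below $z=\sqrt{n\log(nT)/T}$, we get $\mathbb ER(T)\le C\sqrt{nT\log(nT)}+2(1+\log n)/p$ on every instance.

**Step 4. Asymptotic constant.** Let $\delta=1/T$ and $y=\mu^*-\eta\Delta(a)$, and fix $z\in(\mu(a),y)$. If $s\ge1$ and $U_a(s)\ge y$, then either $\hat\mu_{a,s}>z$ or $s\,\mathrm{kl}(z,y)\le\log(4ns^2T)$. The first events have summable probabilities by Hoeffding's inequality. The second inequality holds for $(1+o(1))\log T/\mathrm{kl}(z,y)$ values of $s$. By (2) and Step 3,
$$\mathbb ER(T)\le\sum_{a\ne a^*}\Delta(a)\,\mathbb EM_a(\eta)+\mathrm{Nav}_p/\eta+1.$$
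Divide by $\log T$, let $T\to\infty$, and then let $z\downarrow\mu(a)$ and $\eta\downarrow0$. ∎

### A.3 Proof of Theorem 1(iii)

The claim is trivial for $T<n$, so let $N=T/n\ge1$. Put $Z=(\mu^*-V_{a^*})_+$ and $y=\mu^*-Z\in[0,1]$. Then
$$R(T)\le TZ+\sum_{t\le T}(y-I_t)_++\sum_{t\le T}(I_t-\mu(a_t)).$$

**Step 1. Underestimation.** This is the standard peeling argument for MOSS. If $Z>z>0$, then for some $j\ge0$ and $r\in[2^j,2^{j+1})$,
$$r(\mu^*-\hat\mu_{a^*,r})\ge\sqrt{2^j\log_+(N/2^{j+1})}+2^jz.$$
Hoeffding's maximal inequality gives
$$\mathbb P(Z>z)\le\sum_{j\ge0}\frac{2^{j+1}}Ne^{-2^jz^2}\le\frac4N\int_0^\infty e^{-vz^2}dv=\frac4{Nz^2}.$$
Integrating $\min\{1,4/(Nz^2)\}$ yields $T\,\mathbb EZ\le4\sqrt{nT}$.

**Step 2. Navigation.** The middle sum is at most $\int_0^y\mathrm{Low}(x)\,dx$. The table determines $y$, and $k_0(x)\ge1$ for $x\le y$. By Lemma 6 and (1), the expectation is at most $(1+\log n)/p$.

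**Step 3. Overestimation.** Separating the first pull of each arm, the last sum is at most
$$\frac T{\sqrt N}+\sum_a\Big[1+\sum_{s\ge1}\sqrt{\frac{\log_+(N/s)}s}+\sum_{s\ge1}\big(\hat\mu_{a,s}-\mu(a)-N^{-1/2}\big)_+\Big].$$
The first inner sum is at most $\int_0^N\sqrt{\log(N/s)/s}\,ds=\sqrt{2\pi N}$. The second has mean at most $\int_{N^{-1/2}}^\infty\sum_{s\ge1}e^{-2sz^2}dz\le\sqrt N/2$. The total is at most $6\sqrt{nT}$ in expectation. Adding the three steps proves the claim. ∎

## Appendix B. Regret Analysis: Heterogeneous ER Graphs

### B.1 From Sweeps to Regret

We say that a sweep rule has *cost* $(K,B_1,B_2)$, with $K,B_1,B_2\ge1$, if the rounds of each $(S,m)$-sweep split into two classes with the following properties, given any history at its start.

- *Travel* rounds have expected number at most $K$.
- *Dwell* rounds are spent at arms of $S$ and have expected number at most $K+m\min\{B_1|S|,B_2n\}$.

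**Lemma 7 (Reduction).** *With such a rule, Algorithm II satisfies*
$$\mathbb ER(T)\le C\min\Big\{B_1\sum_{a\ne a^*}\frac{\log(nT)}{\Delta(a)},\ \sqrt{B_2nT\log(nT)}\Big\}+CK\Lambda.$$

*Proof.* Draw the pause rewards for every arm and phase in advance. They determine the sets $S_\ell$ and are independent of the graphs. Only phases $\ell\le1+\log_4T$ can begin within the horizon. By Hoeffding's inequality, with probability at least $1-1/T$, every average in each such phase $\ell$ is within $2^{-\ell-1}$ of its mean. The complementary event contributes at most $1$ to the expected regret.

Condition on pause rewards with this accuracy. Then $a^*$ is never deleted, and every arm of $S_\ell$ has gap at most $4\cdot2^{-\ell}$. At most $C\Lambda$ sweeps begin, so the terms involving $K$ total at most $CK\Lambda$.

In an elimination phase, $|S_\ell|\le2|S_\ell\setminus\{a^*\}|$. The remaining regret is therefore at most
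$$\sum_\ell4\cdot2^{-\ell}m_\ell B_1|S_\ell|\le CB_1\log(nT)\sum_{a\ne a^*}\ \sum_{\ell:\,2^\ell\le4/\Delta(a)}2^\ell\le CB_1\sum_{a\ne a^*}\frac{\log(nT)}{\Delta(a)}.$$
Alternatively, fix $z>0$. Dwell rounds in phases with $2^{-\ell}\le z$ cost at most $4zT$. The other phases contribute at most $CB_2n\log(nT)/z$. Take $z=\sqrt{B_2n\log(nT)/T}$. ∎

### B.2 Proof of Theorem 2

Because the graphs are i.i.d., choosing uniformly from $L_t(a_{t-1})$ gives a time-homogeneous Markov chain. Its kernel $\bar Q$ is irreducible. Follow this chain and pause on the first visit to each arm of $S$. Pauses do not affect its law, so this sweep has cost $(t_{\rm cov},1,1)$, and Lemma 7 applies.

Now suppose the $p_{ij}$ are known. For $j\ne i$, let $X$ be the number of neighbors of $i$ other than $j$. By Jensen's inequality,
$$\bar Q(i,j)=p_{ij}\,\mathbb E\frac1{2+X}\ge\frac{p_{ij}}{2+\sigma_i}=:Q(i,j).$$
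Accept each proposed move with probability $Q(i,j)/\bar Q(i,j)$, and otherwise stay. This realizes the reversible walk with edge weights $p_{ij}$ and loops of weight $2$.

We use three standard facts (Levin and Peres, 2017, Chapters 10, 11 and 13). First, Cheeger's inequality states that for $h:A\to\mathbb R$ with $\sigma$-weighted mean $\bar h$,
$$\sum_{k<l}p_{kl}(h_k-h_l)^2\ge\frac{\varphi^2}2\sum_k\sigma_k(h_k-\bar h)^2.$$
The right side is at least $\varphi^2\sigma_{\min}(h_i-h_j)^2/4$ for all $i,j$. Hence every effective resistance is at most $4/(\varphi^2\sigma_{\min})$. Second, a commute time equals the effective resistance times $\sum_k(2+\sigma_k)$, so all expected hitting times are at most $8n_{\rm eff}/\varphi^2$. Third, Matthews' bound says that $t_{\rm cov}$ is at most $1+\log n$ times the largest expected hitting time. ∎

## Appendix C. Regret Analysis: Edge-Markovian Graphs

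Put $W=1/(n\alpha)$, and note that $\beta W\le1/d\le1$. Theorem 3 follows from Lemma 7 and the next statement.

**Proposition 8 (Sweep Cost).** *Under the assumptions of Theorem 3, there is a sweep rule of cost*
$$K=C_\varepsilon(n+W)\log n,\qquad B_1=C_\varepsilon\big(1+(\log n)/d\big),\qquad B_2=C_\varepsilon.$$

If $n<48/\varepsilon$, wait for a direct edge to each arm of $S$ in turn. The expected travel time is at most $n/\alpha\le C_\varepsilon W$, which suffices. From now on let $n\ge48/\varepsilon$, and set
$$b=\lfloor\varepsilon n/8\rfloor,\qquad q=\frac{1+\varepsilon/2}n,\qquad\lambda=1+\frac\varepsilon4,\qquad\kappa=\lambda-1-\log\lambda>0.$$
Then $(n-b)q\ge\lambda$ and $b-2\ge\varepsilon n/16$.

### C.1 The Depth-First Sweep

A *target* is an arm of $S$ at which the sweep has not yet paused. The sweep repeats *attempts* until no target remains. During an attempt the learner marks the arms it visits. On marking a target, it pauses there for $m$ rounds. The attempt ends, after any such pause, as soon as $b$ arms are marked or no target remains.

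The learner uses only the pairs that it explicitly *inspects*, and ignores the rest of its neighborhood. An attempt runs as follows.

1. **Rest.** Stay in place for $\lceil2W\log(4/\varepsilon)\rceil$ rounds. Erase all marks. Mark the current arm and call it the *base*.
2. **Wait.** In each round, inspect the pairs joining the base to unmarked arms. If all are absent, stay; this is an *idle* round. Otherwise move along one of them and mark its endpoint. This arm is a *root*, and its parent is the base. Go to Search.
3. **Search.** At the current arm $v$, inspect one at a time the pairs $\{v,u\}$ with $u$ unmarked, taking targets first. These inspections are called *probes*. They all take place in the current round, and no pair is probed twice in an attempt.
   - At the first present pair, move to $u$, mark it with parent $v$, and continue Search.
   - If there is none, $v$ is *exhausted*. In the same round, inspect the pair joining $v$ to its parent. If it is present, move to the parent, and go to Wait if the parent is the base or continue Search otherwise. If it is absent, stay and go to Retreat. We call this a *break* at $v$.
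4. **Retreat.** If there has been no pause since $v$ was marked, make $v$ the new base. Otherwise follow the tree path from $v$ down to the arm $h$ of the latest pause, inspecting one edge per round. Stop at $h$ or at the first absent edge, and make the current arm the new base. In both cases go to Wait.

The *subtree* of an exhausted arm $v$ consists of $v$ and the arms marked between its marking and its exhaustion. Let $s_v$ be its size, and let $k_v\le s_v$ be the number of pauses in it. If $v$ is never exhausted, set $s_v=k_v=0$. This includes all arms left unfinished by a break, since Search never resumes at them.

### C.2 Edge Probabilities and Dead Ends

Fix an attempt. All conditional probabilities below are given the full history before the attempt and the outcomes of its inspections so far. The pairs evolve as independent Markov chains, and each inspection is chosen using earlier outcomes only. Under this conditioning the pairs therefore remain independent, and each evolves from its last known state.

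**Lemma 9 (Inspections).**

*(a) Each probe succeeds with conditional probability at least $q$.*

*(b) A pair last inspected $j$ rounds ago, and present then, is absent with conditional probability at most $j\beta$.*

*(c) Each round of Wait is idle with conditional probability at most $(1-\alpha)^{n-b}$.*

*Proof.* Part (b) is a union bound over the $j$ transitions. Part (c) holds because the edge floor is $\alpha$ and at least $n-b$ arms are unmarked.

For (a), consider a probe of $\{v,u\}$. Since $u$ is unmarked, any earlier inspection of this pair in the attempt was made from $v$, as a probe or during Wait. Probes are not repeated, and an arm never probes after serving as a base. So the pair has not been inspected in this attempt.

Let $x=2\log(4/\varepsilon)$. At least $xW$ rounds have passed since the attempt began, and $(\alpha+\beta)W=1/d$. Whatever its initial state, the pair is present with probability at least
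$$p_\infty\big(1-e^{-(\alpha+\beta)xW}\big)=\frac dn\big(1-e^{-x/d}\big).$$
This increases with $d$. At $d=1+\varepsilon\le2$ it is at least $(1+\varepsilon)(1-\varepsilon/4)/n\ge q$. ∎

**Lemma 10 (Dead Ends Are Small).** *Conditionally on the information available when $v$ is marked,*
$$\mathbb E\big[e^{\kappa s_v}\mathbf 1\{s_v>0\}\big]\le1/\lambda.$$

*Proof.* Let $\xi_1,\xi_2,\ldots\in\{0,1\}$ be the outcomes of the probes made after $v$ is marked. By Lemma 9(a),
$$\Phi_i=\lambda^{-(\xi_1+\dots+\xi_i)}\,e^{iq(1-1/\lambda)}$$
is a nonnegative supermartingale with $\Phi_0=1$. Stop it when $v$ is exhausted, a break occurs, or the attempt ends.

Suppose $v$ is exhausted with $s_v=s$. Exactly $s-1$ of these probes have succeeded. Each of the $s$ arms in the subtree has probed every arm that is still unmarked, so there were at least $s(n-b)$ probes. The stopped value is then at least $\lambda^{1-s}e^{s(\lambda-1)}=\lambda e^{\kappa s}$. Optional stopping proves the claim. ∎

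Summing over the marked arms gives, for every $J>0$,
$$\mathbb E\sum_vs_v^2\le C_\varepsilon n,\qquad\mathbb E\sum_vs_v\mathbf 1\{s_v>J\}\le C_\varepsilon ne^{-\kappa J/2}.\tag5$$

Suppose the attempt starts with $r\ge1$ targets. The subtrees containing a given arm are strictly nested, so at most $J$ of them have size at most $J$. Hence $\sum_vk_v\le Jr+\sum_vs_v\mathbf 1\{s_v>J\}$. Choosing $J=(2/\kappa)\log(en/r)$ gives
$$\mathbb E\sum_vk_v\le C_\varepsilon\psi(r),\qquad\text{where }\psi(r)=r\log(en/r).\tag6$$

### C.3 Cost and Progress of One Attempt

Call a base *sheltered* if it is the arm $h$ reached by a completed retreat, including the case $h=v$. Such a base lies in $S$. Call every other base *exposed*. The dwell rounds are the pauses and the idle rounds at sheltered bases. All other rounds are travel.

**Lemma 11 (One Attempt).** *Consider an attempt that starts with $r\ge1$ targets. In expectation:*

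*(a) it has at most $C_\varepsilon(n+W)$ travel rounds;*

*(b) it has at most $C_\varepsilon(n+m\psi(r)/d)$ idle rounds at sheltered bases;*

*(c) it leaves at most $e^{-\varepsilon/32}r$ targets.*

*Proof.* **Step 1. Idle time per base.** By Lemma 9(c), each call of Wait has at most $1/((n-b)\alpha)\le2W$ expected idle rounds. A further call without a new base requires the root to be exhausted. By Lemma 10 this has conditional probability at most $1/\lambda$. So each time a base is designated, it accounts for at most $2W/(1-1/\lambda)\le C_\varepsilon W$ idle rounds in conditional expectation.

**Step 2. Breaks.** When $v$ is exhausted, the pair joining it to its parent was last inspected as the learner first entered $v$. That was $2s_v-1+mk_v$ rounds earlier. By Lemma 9(b), a break has conditional probability at most $\beta(2s_v+mk_v)$.

**Step 3. Interrupted retreats.** Suppose a break occurs at $v$ with $k_v\ge1$. The path from $v$ to $h$ has fewer than $s_v$ edges, and the learner crossed each of them upward after the latest pause. At most $2s_v$ rounds separate the end of that pause from the break. So when the retreat inspects an edge, that edge was seen present at most $3s_v$ rounds earlier. The retreat is interrupted with conditional probability at most $3\beta s_v^2$. This bound does not involve $m$.

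**Step 4. Counting rounds.** An exposed base is the first base, or follows a break with $k_v=0$, or follows an interrupted retreat. By Steps 2 and 3 and (5), the expected number of exposed bases is at most
$$1+\beta\,\mathbb E\sum_v(2s_v+3s_v^2)\le1+C_\varepsilon\beta n.$$
By Step 1 and $\beta W\le1$, they account for at most $C_\varepsilon(W+n)$ expected idle rounds. Rest takes at most $C_\varepsilon W+1$ rounds. Retreats take at most $\sum_vs_v$ rounds. Every other travel round marks or exhausts an arm, so there are at most $2b$ of those. This proves (a).

Each sheltered base follows a break. By Step 2, (5) and (6), their expected number is at most $C_\varepsilon\beta(n+m\psi(r))$. Step 1 and $\beta W\le1/d$ give (b).

**Step 5. Progress.** Let $r_i$ be the number of targets left after the $i$-th marking and its pause, with $r_i=0$ once none remain. For $2\le i<b$, the $i$-th marked arm begins Search by probing the $r_i$ targets, all of which are unmarked. The next marked arm is thus a target with conditional probability at least
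$$1-(1-q)^{r_i}\ge1-e^{-r_i/n}\ge r_i/(2n).$$
Hence $\mathbb Er_b\le(1-1/(2n))^{b-2}r\le e^{-\varepsilon/32}r$. ∎

*Proof of Proposition 8.* Let $r^{(j)}$ be the number of targets left after $j$ attempts, and put $\theta=e^{-\varepsilon/32}$. Lemma 11(c) gives $\mathbb Er^{(j)}\le\theta^j|S|$. The expected number of attempts is therefore at most $\sum_{j\ge0}\min\{1,\theta^jn\}\le C_\varepsilon\log n$. Together with Lemma 11(a), this bounds the travel time.

With $\psi(0)=0$, the function $\psi$ is concave and increasing on $[0,n]$. Thus
$$\sum_{j\ge0}\mathbb E\psi(r^{(j)})\le\sum_{j\ge0}\psi(\theta^j|S|)\le C_\varepsilon\psi(|S|).$$
By Lemma 11(b), the expected dwell time is at most $m|S|+C_\varepsilon n\log n+C_\varepsilon m\psi(|S|)/d$. Finally, $\psi(|S|)\le\min\{|S|\log(en),\,n\}$. ∎

## Appendix D. Intrinsic Hardness of Learning Under Local Moves

An FMAB policy is also an ordinary bandit policy, with the graphs as its internal randomness. Two classical results therefore apply. The first is the Bernoulli lower bound established in the proof of Theorem 5.1 of Auer et al. (2002):
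$$\mathfrak R(T)\ge c\sqrt{nT}\ge cn\qquad(T\ge n).\tag7$$
The second concerns Bernoulli instances $\nu,\nu'$ that differ only at arm $a$. For every event $F$ determined by the first $T$ rounds,
$$\mathbb P_\nu(F)+\mathbb P_{\nu'}(F^c)\ge\tfrac12\exp\big(-\mathbb E_\nu[\phi_T(a)]\,\mathrm{kl}(\mu(a),\mu'(a))\big)\tag8$$
(Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1).

### D.1 Homogeneous ER Graphs

Call an arm *missed* if it is not pulled in the first $\lceil T/2\rceil$ rounds. The probability that an arm is missed does not depend on its own reward distribution.

**Lemma 12 (Confinement).** *Let $T\ge3/p$. Let $H\subset A$ have $n-k_0$ elements with $k_0\ge1$, and let $Y$ be the number of missed arms in $H$. For every policy,*
$$\mathbb E\,\#\{t\le T:a_t\in H\}\ge\frac12\sum_{k=k_0}^{n-1}w_k\,\mathbb P(Y\le k-k_0).$$

*Proof.* Let $\tau_k$ be the first round by which $n-k$ distinct arms of $H$ have been pulled, and let $H_k$ be the set of these arms. Consider the maximal run of rounds immediately after $\tau_k$ in which no arm outside $H_k$ is available. In these rounds the learner pulls arms of $H$ and finds no new arm. So the runs for different $k$ are disjoint.

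Wherever the learner stands in $H_k$, the run continues with probability exactly $(1-p)^k$. The event $\{\tau_k\le\lceil T/2\rceil\}$ equals $\{Y\le k-k_0\}$. On this event, given the history up to $\tau_k$, the expected length of the run within the horizon is at least
$$\sum_{j=1}^{\lfloor T/2\rfloor}(1-p)^{kj}\ge(1-e^{-1})w_k,$$
because $\lfloor T/2\rfloor\ge1/p$. Summing over $k$ proves the claim. ∎

*Proof of Theorem 4(i).* Let $\nu$ be the given instance, and fix $a\ne a^*$ with gap $\Delta\le1/2$.

**Step 1. Learning cost.** Obtain $\nu'$ by raising the mean of $a$ to $\mu^*+\Delta/4\in[1/4,7/8]$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, the divergence at $a$ is at most $15\Delta^2$. Let $F=\{\phi_T(a)\ge T/2\}$. The regret hypothesis gives $\mathbb P_\nu(F)\le2T^{-1/4}/\Delta$ and $\mathbb P_{\nu'}(F^c)\le8T^{-1/4}/\Delta$. By (8),
$$15\Delta^2\,\mathbb E_\nu\phi_T(a)\ge\log(T^{1/4}\Delta/20)\ge\tfrac18\log T.$$
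Thus $\mathbb E_\nu R(T)\ge\sum_{a\ne a^*}\log T/(120\Delta(a))$.

**Step 2. Navigation cost.** If the mean of $a$ is raised to $1$, missing $a$ costs at least $T/8$. So $a$ is missed with probability at most $8T^{-1/4}\le1/(2n)$, and the same holds under $\nu$. With probability at least $1/2$, no suboptimal arm is missed. Apply Lemma 12 to $H=\{a:\Delta(a)>z\}$ and use (4):
$$\mathbb E_\nu R(T)=\int_0^1\mathbb E_\nu\#\{t\le T:\Delta(a_t)>z\}\,dz\ge\frac14\int_0^1g(z)\,dz=\frac14\mathrm{Nav}_p.$$
Averaging the two bounds proves the claim. ∎

*Proof of Theorem 4(ii).* The upper bound is Theorem 1(iii). Let $\bar R$ be the worst-case expected regret of a policy. By (7), it suffices to show $\bar R\ge c\log(n)/p$.

If $p\ge1/n$, then $\sqrt{nT}\ge n^{1/4}/p$, and (7) gives the claim. If $\bar R\ge Tn^{-1/4}$, then $\bar R\ge n^{1/4}/p$. So assume $p<1/n$ and $\bar R<Tn^{-1/4}$. By (1), $w_k\ge1/(ekp)$ for all $k<n$.

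Let $n_0\ge9$ be a sufficiently large constant. For $n<n_0$, give reward $1$ to one arm other than $a_0$ and reward $0$ to the rest. Then
$$\bar R\ge\sum_{t\le T}(1-p)^t\ge(1-e^{-1})w_1\ge c/p,$$
which suffices.

For $n\ge n_0$, give mean $1/2$ to one arm and mean $0$ to the set $H$ of all others. If the mean of $a\in H$ is raised to $1$, missing $a$ costs at least $T/4$. So $a$ is missed with probability at most $4\bar R/T<4n^{-1/4}$. By Markov's inequality, $\mathbb P(Y\le8n^{3/4})\ge1/2$. Lemma 12 with $k_0=1$ now gives
$$\bar R\ge\frac18\sum_{1+8n^{3/4}\le k\le n-1}\frac1{ekp}\ge\frac{c\log n}p.\qquad∎$$

### D.2 Edge-Markovian Graphs: Proof of Theorem 5

The upper bounds follow from $R(T)\le T$, from Theorem 1(iii) with $p=\alpha$, and from Theorem 3 with $n\le\sqrt{nT}$.

For the lower bounds, (7) supplies the term $\sqrt{nT}$. For the other terms, let $G_0$ be empty, let an arm $a^*\ne a_0$ pay $1$, and let all other arms pay $0$.

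**Step 1. Isolation.** If $W=1/(n\alpha)<2$, then (7) gives $\mathfrak R(T)\ge cW$. Otherwise take $t=\min\{T,\lfloor W/2\rfloor\}$. The arm $a_0$ stays isolated for $t$ rounds with probability at least $1-n\alpha t\ge1/2$. In both cases $\mathfrak R(T)\ge c\min\{T,W\}$. This settles the case $d\ge1+\varepsilon$.

**Step 2. Small components.** Now let $d\le1-\varepsilon$, and put
$$s_0=\lceil2\varepsilon^{-2}\log(4nT)\rceil,\qquad t_0=\frac\varepsilon{8\alpha s_0}.$$
It suffices to prove $\mathfrak R(T)\ge c\min\{T,t_0\}$. If $t_0\le n$, this follows from (7). So assume $t_0>n$, which implies $\alpha ns_0\le1/2$.

Each $G_t$ is an ER graph of density at most $p_\infty\le(1-\varepsilon)/n$. By counting paths, the component $\mathcal C^*_t$ of $a^*$ in $G_t$ satisfies $\mathbb E|\mathcal C^*_t|\le\sum_{j\ge0}d^j\le1/\varepsilon$. By breadth-first exposure and a Chernoff bound, the component of a given vertex has more than $s_0$ vertices with probability at most
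$$\mathbb P\big(\mathrm{Bin}(ns_0,p_\infty)\ge s_0\big)\le e^{-\varepsilon^2s_0/2}\le\frac1{4nT}.$$
Hence, with probability at least $3/4$, all components of $G_0,\dots,G_{T-1}$ have size at most $s_0$.

**Step 3. Merging.** Let $\tau$ be the first round $t$ in which $a_{t-1}$ and $a^*$ are connected in $G_t$. The learner cannot pull $a^*$ before round $\tau$. On $\{\tau\ge t\}$, the arms $a_{t-1}$ and $a^*$ lie in different components of $G_{t-1}$.

For $\tau=t$, there must then be distinct components $\mathcal C_0\ni a_{t-1},\mathcal C_1,\dots,\mathcal C_{j+1}=\mathcal C^*_{t-1}$ of $G_{t-1}$, with consecutive ones joined by newly appeared edges. Given the past, a fixed sequence of this kind is joined with probability at most $\prod_{i=0}^j\alpha|\mathcal C_i||\mathcal C_{i+1}|$. If all components of $G_{t-1}$ have size at most $s_0$, then $\sum_{\mathcal C}|\mathcal C|^2\le ns_0$. In that case the conditional probability of $\tau=t$ is at most
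$$\alpha s_0|\mathcal C^*_{t-1}|\sum_{j\ge0}(\alpha ns_0)^j\le2\alpha s_0|\mathcal C^*_{t-1}|.$$

Take expectations and sum over the rounds up to $t_1=\min\{T,\lfloor t_0\rfloor\}$:
$$\mathbb P(\tau\le t_1)\le\frac14+\frac{2\alpha s_0t_1}\varepsilon\le\frac12.$$
Therefore $\mathbb ER(T)\ge t_1/2\ge c\min\{T,t_0\}$. ∎
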